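# Minimax Swap Regret on Every Time Interval, for Every Proper Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online forecasts that are audited on every time interval and under every loss. The measure of quality is swap regret: the loss that could be saved by recalibrating the forecasts in hindsight. For each bounded proper loss, we determine up to logarithmic factors the smallest swap regret that can be guaranteed on all intervals of length at most $n$. The rate is given by an explicit formula. It is $n^{1/3}$ for squared error and $n^{1/2}$ for a balanced two-action decision, and every exponent in between occurs. One forecaster, with polylogarithmic time per round, attains these rates for all losses and all intervals at once against an adaptive adversary. The lower bound holds even for a forecaster that knows the loss, the length $n$ and the distribution of the labels. We also show that every forecaster that polynomially beats the classical $T^{2/3}$ calibration error over the whole horizon has polynomially suboptimal swap regret on some interval.

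## 1 Introduction

The people who rely on a forecast arrive at different times and have different things at stake. A guarantee averaged over ten years says little to someone who used the forecast for a month, particularly if the data shifted during that month.

Kaur, Gibbs and Jordan (2026) address this by making multi-objective learning locally adaptive. Their method controls a finite list of objectives on every interval of a chosen width. Calibration enters their framework through a fixed number of bins, and they propose omniprediction as a further application.

Two questions remain. The first is whether one forecast can suit every interval and every user. A grid of $m$ forecast values leads to a squared calibration error bound of order $m+n/m^2$ on $n$ rounds. The best grid therefore depends on the interval length, and it also changes with the loss. The second question is which local guarantees are optimal. Over the whole horizon, a forecaster can cancel old errors by misreporting later, and the numerical value of the optimal calibration exponent is still unknown.

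We answer both questions for swap regret. The upper bound uses a search tree that changes direction only after accumulating enough evidence. The lower bound orders the data so that any substantial cancellation of errors is visible on some interval.

### 1.1 Peek at results

To each proper loss $c$ we attach an explicit rate $\mathcal R_c(n)$. Our forecaster has swap regret $\tilde O(1+\mathcal R_c(|I|))$ for every $c$ and every interval $I$ (Theorem 1). No forecaster designed for one loss and one maximum interval length does better by more than logarithmic factors (Theorem 2).

| Loss | Minimax swap regret on intervals of length at most $n$, up to logarithms |
|---|---|
| Squared error | $n^{1/3}$ |
| Two actions, with decision threshold $\theta\le 1/2$ | $1+\sqrt{n\theta}$ |
| $m\le n^{1/3}$ evenly spaced thresholds, each of weight $1/m$ | $\sqrt{n/m}$ |
| Thresholds on a regular set of dimension $\alpha$ | $n^{1/(2+\alpha)}$ |
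| Worst bounded proper loss | $\sqrt n$ |

The same argument gives a tradeoff between global and local calibration (Theorem 3). For every forecaster, the worst-case expected errors satisfy
$$(\ell_1\text{ calibration error on }[T])\times(\text{largest squared calibration error on an interval})\ \ge\ \tilde\Omega(T).$$

### 1.2 Related work

**Local guarantees.** Regret on intervals is studied by Herbster and Warmuth (1998) and Daniely et al. (2015). Blum and Mansour (2007), Lee et al. (2022) and Kaur et al. (2026) cover finitely many modification rules or objectives. Applied to swap regret, their bounds depend on a fixed set of actions or bins. Huang et al. (2026) and Liu et al. (2026) give whole-horizon calibration bounds that adapt to the amount of non-stationarity.

**Swap regret over the whole horizon.** Following Roth and Shi (2024), Hu and Wu (2024) obtain $\tilde O(\sqrt T)$ for all bounded proper losses simultaneously. Fishelson et al. (2025) and Luo et al. (2025) obtain $\tilde O(T^{1/3})$ for squared error and other smooth losses. Theorem 1 gives the $\sqrt n$ rate and the squared-error rate with one forecaster, on every interval.

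**Calibration over the whole horizon.** The classical bound for $\ell_1$ calibration is $T^{2/3}$ (Foster and Vohra, 1998). Qiao and Valiant (2021) proved the first lower bound above $\sqrt T$, and Dagan et al. (2025) improved the upper exponent. Noarov (2026) shows that the minimax error is $T^{\gamma^*+o(1)}$ with $0.58008<\gamma^*<0.60791$. By Cauchy–Schwarz, this gives a lower bound of $T^{0.16}$ for squared calibration error. We know of no larger published lower bound, even when all intervals are audited. Theorem 2 raises the exponent for intervals to the optimal $1/3$.

### 1.3 Preliminaries

In round $t\in[T]$, the forecaster chooses a distribution on $[0,1]$. The adversary sees this distribution and the past, and chooses a label $y_t\in[0,1]$. The forecast $p_t$ is then drawn. Horizons are at least 3, and $C$ denotes a universal constant that may change from line to line.

**Definition 1 (Proper loss).** A function $c:[0,1]^2\to[0,1]$ is a *proper loss* if $c(p,y)-c(q,y)$ is affine in $y$ and $c(y,y)\le c(p,y)$ for all $p,q,y$.

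This includes squared error and, after rescaling, every bounded proper scoring rule for binary labels, extended linearly in $y$. Put $g(p)=c(p,0)-c(p,1)$. The affine function $c(v,\cdot)-c(q,\cdot)$ has slope $g(q)-g(v)$. It is nonnegative at $q$ and nonpositive at $v$, so
$$(g(q)-g(v))(y-q)\ \le\ c(v,y)-c(q,y)\ \le\ (g(q)-g(v))(y-v).\tag{1}$$
In particular, $g$ is nondecreasing. Let $\nu$ be its Stieltjes measure on $[0,1]$, which has total mass at most 2. This is the weight that the loss puts on each decision threshold (Schervish, 1989). For squared error, $\nu$ is twice Lebesgue measure.

**Definition 2 (Local swap regret).** For an interval $I\subseteq[T]$, let $n_v$ be the number of rounds in $I$ with $p_t=v$, and let $\bar y_v$ be their average label. Define
$$\mathrm{SR}_c(I)=\sum_v\max_q\sum_{t\in I:\,p_t=v}\big(c(v,y_t)-c(q,y_t)\big)=\sum_v n_v\big(c(v,\bar y_v)-c(\bar y_v,\bar y_v)\big).$$

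For squared error this is $\mathrm{Cal}_2(I)=\sum_v n_v(\bar y_v-v)^2$. We also write $\mathrm{Cal}_1(I)=\sum_v n_v|\bar y_v-v|$. Forecasts are never binned. Our benchmark is the value for a forecaster that is told both $c$ and $n$:
$$\mathcal V_c(n)=\inf_{\text{forecaster}}\ \sup_{\text{adversary}}\ \max_{I\subseteq[n]}\ \mathbb E\,\mathrm{SR}_c(I).$$

## 2 Methods

### 2.1 Cells and the rate function

Sampling noise is smaller near 0 and 1, so we use a coordinate that equalizes it:
$$\psi(p)=\tfrac12\big(1+\sqrt p-\sqrt{1-p}\big),\qquad d(p,q)=|\psi(p)-\psi(q)|,\qquad \sigma(p)=\sqrt{\min(p,1-p)}.$$
The *cells* of depth $j\ge0$ are the closed intervals $J=\psi^{-1}([h2^{-j},(h+1)2^{-j}])$ for $0\le h<2^j$. The *center* $v_J=\psi^{-1}((h+\frac12)2^{-j})$ splits $J$ into its two children. Distinct cells have distinct centers. We write $|J|$ for ordinary length, and call $J$ *inner* if it contains neither 0 nor 1.

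**Definition 3 (Rate function).** Let
$$\mathcal R_c(n)=\max_{j}\ \max_{\mathcal J}\ \sum_{J\in\mathcal J}4^j\,|J|\,\nu(J),$$
where $\mathcal J$ ranges over sets of at most $n/4^j$ inner cells of depth $j$.

The average of $4^j$ labels with mean in $J$ fluctuates by about $|J|$, which creates regret of about $4^j|J|\nu(J)$. The rate function spends a budget of $n$ rounds on the most expensive cells.

### 2.2 A locally adaptive forecaster

Each cell $J$ has a counter $B_J$, initially 0. It also has weights $\omega_{J,\lambda}$, initially 1, indexed by $\Lambda=\{\pm2^{-i}:1\le i\le\lceil\log_2T\rceil\}$. The weights keep an auxiliary prediction $z_t$ unbiased. The counters control how $z_t$ is rounded to a center.

> **Algorithm 1.** In each round $t$:
>
> 1. Walk down from the root. At a cell $J$ of depth $j$:
>    - if $B_J\ge4^j|J|$, then $J$ owns the part of $J$ left of $v_J$, and the walk moves to the right child;
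>    - if $B_J\le-4^j|J|$, then $J$ owns the part of $J$ right of $v_J$, and the walk moves to the left child;
>    - otherwise $J$ owns all of $J$, and the walk stops.
>
>    The owned pieces are closed intervals that tile $[0,1]$. Give each the score $F_J=\sum_\lambda\lambda\,\omega_{J,\lambda}$ of its owner.
> 2. Choose $z_t$ and a cell $J_t$:
>    - if the leftmost piece has score at most 0, take its owner and $z_t=0$;
>    - if all scores are positive, take the owner of the rightmost piece and $z_t=1$;
>    - otherwise find adjacent pieces with scores $F>0\ge F'$. Let $z_t$ be their common endpoint, and draw $J_t$ from their two owners so that $\mathbb E F_{J_t}=0$.
> 3. Output $p_t=v_{J_t}$ and observe $y_t$.
> 4. For $J=J_t$ only, update
> $$B_J\leftarrow B_J+z_t-p_t,\qquad \omega_{J,\lambda}\leftarrow1+\omega_{J,\lambda}\big(1+\lambda(y_t-z_t)\big)\quad(\lambda\in\Lambda).$$

Each selection moves $B_J$ by at most $|J|$. The walk therefore passes a depth-$j$ cell only after that cell has been selected $4^j$ times, and the depth never exceeds $D=1+\log_4T$. A round takes $O(\log^2T)$ arithmetic operations.

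**Comparison to algorithms in the literature.** Step 2 is the familiar hedging step of calibration, in the form used by defensive forecasting (Foster, 1999; Vovk et al., 2005). The added 1 in the weight update plays the role of the Fixed Share term in Kaur et al. (2026). Luo et al. (2025) use a grid that is finer near the endpoints. Huang et al. (2026) refine a dyadic cell after about $4^j$ uses, and Dagan et al. (2025) track and undo bias at several resolutions. The property we rely on is that a cell opens only one child at a time and needs $4^j$ new selections to switch children. This holds whatever happened before the audited interval began.

## 3 Theory

The upper and lower bounds each rest on two lemmas. Proofs are in Appendix A.

### 3.1 Upper bound

First, every forecast value is correct up to sampling noise on every interval.

**Lemma 1.** With probability at least $1-\delta$, for every interval $I$ and every value $v$ issued during $I$,
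$$d(\bar y_v,v)\le\kappa/\sqrt{n_v},\qquad\text{where }\kappa=C\sqrt{\log(T/\delta)}.$$

Second, few distinct values are issued. Let $N_I(\theta,r)$ be the number of rounds $t\in I$ with $d(p_t,\theta)\le r$.

**Lemma 2.** Fix any interval $I$, any $\theta\in[0,1]$ and any $r=2^{-i}$ with integer $i\ge0$. The number of distinct values issued during $I$ within $d$-distance $r$ of $\theta$ is at most
$$C\log T\,\Big(1+\big(r^2N_I(\theta,2r)\big)^{1/3}\Big).$$

Neither lemma mentions a loss, so together they control all losses at once.

**Theorem 1.** Against any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{SR}_c(I)\le C\log^4(T/\delta)\,\big(1+\mathcal R_c(|I|)\big)$$
simultaneously for all proper losses $c$ and all intervals $I\subseteq[T]$.

### 3.2 Lower bound

For $0<w\le1$ and $\rho>0$, a *$(w,\rho)$-ladder* is a sequence $0<x_1<\dots<x_K<1$ with gaps at least $w$, together with pairwise disjoint closed intervals $J_i\ni x_i$ such that $\nu(J_i)\ge\rho$.

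In a *block experiment*, time is divided into $k$ blocks of $L$ rounds. Labels are independent, and those in block $b$ are Bernoulli with mean $\mu_b$. Write $b(t)$ for the block containing round $t$. Given pairwise disjoint intervals $\mathcal Z_b\ni\mu_b$, called *zones*, define
$$\mathsf{Out}=\mathbb E\,\#\{t:p_t\notin\mathcal Z_{b(t)}\},\qquad \mathsf{Dist}=\sum_b\mathbb E\sum_{t:\,p_t\in\mathcal Z_b}|\mu_{b(t)}-\mu_b|.$$
The second quantity bounds how much error can be cancelled in a zone using rounds from other blocks. The next lemma is the main step of the lower bound.

**Lemma 3.** Fix a $(w,\rho)$-ladder and let $\ell=\lceil\log_2(4/w)\rceil$. There are distinct ladder points $\mu_1,\dots,\mu_k$, with $k\ge K/(C\ell^3)$, and zones $\mathcal Z_b$ with the following property. For any $L$, every forecaster with $\max_I\mathbb E\,\mathrm{SR}_c(I)\le V$ in the block experiment satisfies
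$$w\,\mathsf{Out}+\mathsf{Dist}\le C\ell^7V/\rho.$$
If $k=1$, the zone is $[0,1]$ and both quantities vanish.

A forecaster that mostly stays in the current zone cannot remove the sampling noise.

**Lemma 4.** In a block experiment, suppose that $s^2\le\mu_b(1-\mu_b)\le64s^2$ for all $b$ and that $Ls^2\ge1$. Suppose also that
$$\mathsf{Out}\le2^{-13}kL\qquad\text{and}\qquad\mathsf{Dist}\le2^{-13}ks\sqrt L.\tag{2}$$
Then, for any fixed partitions $\mathcal Z_b=\mathcal Z_b^-\cup\mathcal Z_b^+$ into intervals,
$$\Gamma:=\sum_b\mathbb E\bigg(\Big[\sum_{t:\,p_t\in\mathcal Z_b^-}(y_t-\mu_b)\Big]_++\Big[\sum_{t:\,p_t\in\mathcal Z_b^+}(\mu_b-y_t)\Big]_+\bigg)\ge\frac{ks\sqrt L}{8}.$$

**Theorem 2.** For every proper loss $c$ and every $n\ge3$, there is a fixed sequence of $n$ means such that, under independent Bernoulli labels with these means, every forecaster satisfies
$$1+\max_{I\subseteq[n]}\mathbb E\,\mathrm{SR}_c(I)\ge\frac{\mathcal R_c(n)}{C\log^{12}n}.$$
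The forecaster may know the means in advance.

Combining this with Theorem 1 at $T=n$ and $\delta=1/n$ gives our main result.

**Corollary 1.** For every proper loss $c$,
$$\frac{1+\mathcal R_c(n)}{C\log^{12}n}\ \le\ 1+\mathcal V_c(n)\ \le\ C\log^4 n\,\big(1+\mathcal R_c(n)\big).$$
With high probability, Algorithm 1 has swap regret at most $\mathrm{polylog}(T)\,(1+\mathcal V_c(|I|))$ for all $c$ and $I$ at once.

## 4 Applications to Decision Making and Calibration

### 4.1 Decision making

Suppose an agent has loss $u(a,y)\in[0,1]$, affine in $y$, and plays a best response $a(p)$ to the forecast. Then $c(p,y)=u(a(p),y)$ is proper, and the agent's swap regret is at most $\mathrm{SR}_c$. Conversely, any learner that chooses among the actions $a(p)$ can be viewed as a forecaster that reports one fixed value per action. By Corollary 1, no such learner has a worst-case local guarantee better, beyond logarithms, than the one obtained by following the public forecast.

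The table in Section 1.1 follows from Definition 3 and the estimate $4^j|J|\asymp2^j\sigma(v_J)$ for inner cells, proved in Appendix A.

- Since $\nu$ has mass at most 2, we always have $\mathcal R_c(n)\le C\sqrt n$.
- If $\nu$ is a unit atom at $\theta\le1/2$, taking $4^j\asymp n$ gives $1+\mathcal R_c(n)\asymp1+\sqrt{n\theta}$.
- For squared error, each cell contributes $O(1)$ and each central cell contributes $\Omega(1)$. Hence $\mathcal R_c(n)\asymp\max_j\min(2^j,n4^{-j})\asymp n^{1/3}$ for large $n$.
- For $m\le n^{1/3}$ evenly spaced atoms of mass $1/m$, depth $j$ contributes order $2^j\min\{1,\,n4^{-j}(2^{-j}+1/m)\}$. The maximum is of order $\sqrt{n/m}$.
- Suppose $\nu$ is supported in $[1/4,3/4]$, and balls of radius $r$ centered on its support have mass of order $r^\alpha$. Depth $j$ contributes order $2^j\min\{1,\,n2^{-j(2+\alpha)}\}$. The maximum is of order $n^{1/(2+\alpha)}$.

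### 4.2 Calibration

Lemma 2 with $r=1$ shows that $O(|I|^{1/3}\log T)$ values are issued during $I$. By Lemma 1, each contributes $O(\kappa^2)$ to $\mathrm{Cal}_2(I)$. Together with $\mathrm{Cal}_1(I)\le\sqrt{|I|\,\mathrm{Cal}_2(I)}$, this gives the following.

**Corollary 2.** With probability at least $1-\delta$, on every interval $I$, Algorithm 1 satisfies
$$\mathrm{Cal}_2(I)\le C|I|^{1/3}\log^2(T/\delta),\qquad\mathrm{Cal}_1(I)\le C|I|^{2/3}\log(T/\delta).$$

The exponent $2/3$ cannot be lowered while the exponent $1/3$ is kept, even if the improvement is required only on the whole horizon.

**Theorem 3.** Let $T$ be sufficiently large. Suppose a forecaster has $\mathbb E\,\mathrm{Cal}_2(I)\le V$ for every $I\subseteq[T]$ and every sequence of independent Bernoulli labels. Then, for some such sequence,
$$\mathbb E\,\mathrm{Cal}_1([T])\ge\frac{T}{C(1+V)\log^{22}T}.$$

For example, the forecaster of Noarov (2026) has expected $\ell_1$ error at most $T^{0.60791}$ for large $T$. For some label distribution, it must therefore have expected squared-error swap regret at least $T^{0.392}$ on some interval.

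### 4.3 Groups and baseline forecasts

Suppose the covariates fall into $m$ disjoint groups, and a baseline forecast is constant on each group. Run one copy of Algorithm 1 per group. Swap regret is subadditive over groups. Within a group, it also bounds the excess loss over any constant forecast. Theorem 1 and a union bound give the following.

**Corollary 3.** With probability at least $1-\delta$, for every $c$ and $I$, both the swap regret on any union of groups and the cumulative excess loss over the baseline are at most
$$C\log^4(mT/\delta)\sum_{a:\,n_a>0}\big(1+\mathcal R_c(n_a)\big),$$
where $n_a$ counts the rounds of $I$ in group $a$. For squared error this is $\tilde O(m^{2/3}|I|^{1/3})$.

## 5 Discussion

Once all intervals are audited, minimax swap regret is determined by a count of how much sampling noise the adversary can create. Up to logarithms, neither cancelling past errors nor knowing the loss helps the forecaster in the worst case.

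Theorem 2 concerns the worst interval of length at most $n$, and it does not determine the optimal regret on the whole horizon alone. We have not optimized the logarithmic factors. Vector-valued outcomes, quantiles and rich families of overlapping groups are not treated here.

## A Proofs

We first record some facts about the coordinate $\psi$. Since $\psi'(p)=\frac14(p^{-1/2}+(1-p)^{-1/2})$,
$$2\sigma\le1/\psi'\le4\sigma,\qquad \sigma/2\le\min(\psi,1-\psi)\le\sigma.\tag{3}$$
On any cell, $\min(\psi,1-\psi)$ is at most twice its value at the center. On an inner cell, it varies by a factor of at most 2. So a cell $J$ of depth $j$ satisfies
$$|J|\le16\cdot2^{-j}\sigma(v_J),\qquad\text{and if $J$ is inner, }\ |J|\asymp2^{-j}\sigma(\theta)\ \text{ for all }\theta\in J.\tag{4}$$
Finally, $2d(p,q)=|\sqrt p-\sqrt q|+|\sqrt{1-p}-\sqrt{1-q}|$. Factoring a difference of squares gives
$$|p-q|\le4\sigma(p)\,d(p,q)+4\,d(p,q)^2.\tag{5}$$

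### A.1 Proof of Lemma 1

Let $\Phi_t$ be $|\Lambda|(T-t)$ plus the sum of all weights of cells of depth at most $D$ after round $t$. Then
$$\Phi_t-\Phi_{t-1}=F_{J_t}(y_t-z_t).$$
In each case of Step 2, this has nonpositive conditional expectation for every $y_t$. By Ville's inequality, with probability at least $1-\delta$ no weight ever exceeds $e^\iota$, where $\iota=\log(\Phi_0/\delta)\le C\log(T/\delta)$. We work on this event.

Fix $I$ and a cell $J$ of depth $j$ with center $v$. Let $Y$ and $Z$ be the sums of $y_t$ and $z_t$ over the $n_v$ rounds of $I$ with $J_t=J$.

*Labels versus auxiliary predictions.* Weights are always at least 1. So at the end of $I$, the weight $\omega_{J,\lambda}$ is at least the product of $1+\lambda(y_t-z_t)$ over these rounds. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $(y-z)^2\le y+z$, we get
$$\lambda(Y-Z)\le\lambda^2(Y+Z)+\iota\qquad\text{for all }\lambda\in\Lambda.$$
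If $Y+Z>4\iota$, choose $|\lambda|$ within a factor 2 of $\sqrt{\iota/(Y+Z)}$. This gives $|Y-Z|\le3\sqrt{\iota(Y+Z)}$, and hence $|\sqrt Y-\sqrt Z|\le3\sqrt\iota$. The last bound is immediate if $Y+Z\le4\iota$.

*Auxiliary predictions versus the center.* When $B_J\ge4^j|J|$, the cell owns only points at or below $v$, so its counter cannot increase. The symmetric statement also holds. Thus $|B_J|\le2\cdot4^j|J|$ at all times. The change in $B_J$ during $I$ is $Z-n_vv$, so (4) gives
$$|Z-n_vv|\le\min(n_v,4^{j+1})|J|\le2^{j+1}\sqrt{n_v}\,|J|\le32\sqrt{n_v}\,\sigma(v).$$
Therefore $|\sqrt Z-\sqrt{n_vv}|\le32$.

Together these give $|\sqrt{\bar y_v}-\sqrt v|\le(32+3\sqrt\iota)/\sqrt{n_v}$. The same argument applies to $1-y_t$, $1-z_t$ and $1-v$. Averaging the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

Call a cell a *fork* if the subtrees of both its children contain a cell selected during $I$. During $I$, the counter of a depth-$j$ fork $J$ is at least $4^j|J|$ at the start of one round and at most $-4^j|J|$ at the start of another. So the fork itself is selected at least $4^j$ times during $I$.

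At each depth less than $i$, at most two centers lie within distance $r$ of $\theta$. These account for at most $2(D+1)$ values. Every other value to be counted belongs to the subtree of one of at most four depth-$i$ cells, each contained in the ball of radius $2r$ around $\theta$.

Fix one such subtree and put $N=N_I(\theta,2r)$. Its number of forks is at most
$$\sum_{h\ge0}\min\big(2^h,\,N4^{-i-h}\big)\le C\big(1+(r^2N)^{1/3}\big).$$
The selected cells and their ancestors in the subtree form a tree with one more leaf than it has forks. Each path from its root to a leaf has at most $D+1$ cells, and the bound follows. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 1. Fix $c$ and $I$, and let $n=|I|$.

**Step 1: reduction to thresholds.** Telescope the upper bound in (1) along a partition of the segment from $v$ to $\bar y_v$ whose interior points avoid the atoms of $\nu$. Letting the mesh tend to zero gives
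$$\mathrm{SR}_c(I)\le\int\sum_va_v(\theta)\,d\nu(\theta).$$
Here $a_v(\theta)=n_v|\bar y_v-\theta|$ if $\theta$ lies in the closed segment between $v$ and $\bar y_v$, and $a_v(\theta)=0$ otherwise.

We claim that
$$a_v(\theta)\le4\kappa\,\sigma(\theta)\sqrt{n_v}+4\kappa^2\qquad\text{and}\qquad a_v(\theta)\le\frac{8\kappa^2\sigma(\theta)}{d(v,\theta)}\quad(v\ne\theta).\tag{6}$$
If $a_v(\theta)>0$, then both $d(v,\theta)$ and $d(\bar y_v,\theta)$ are at most $\kappa/\sqrt{n_v}$. The first bound follows from (5). For the second, assume by symmetry that $\theta\le\frac12$.

- If $\bar y_v\le\theta$, then $\theta-\bar y_v\le4\sigma(\theta)d(\bar y_v,\theta)$. Thus the term $4\kappa^2$ can be dropped from the first bound.
- If $\bar y_v>\theta$, then $v\le\theta$, so $d(v,\theta)\le\sigma(\theta)$ by (3). Thus $4\kappa^2\le4\kappa^2\sigma(\theta)/d(v,\theta)$.

In both cases, substituting $\sqrt{n_v}\le\kappa/d(v,\theta)$ completes (6).

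**Step 2: regret at one threshold.** Call $\theta$ *$j$-heavy* if $N_I(\theta,r)\ge8^jr$ for some $r\ge2^{-j}$. Every point is 0-heavy, and a $j$-heavy point exists only if $4^j\le n$. Let $j(\theta)$ be the largest $j$ for which $\theta$ is $j$-heavy, and put $j'=j(\theta)+1$.

Since $\theta$ is not $j'$-heavy, Lemma 2 shows that for dyadic $r\in[2^{-j'},1]$, at most $C2^{j'}r\log T$ issued values lie within distance $r$ of $\theta$. By the second bound in (6), each annulus $r/2<d(v,\theta)\le r$ contributes at most $C\kappa^2\sigma(\theta)2^{j'}\log T$.

The ball of radius $2^{-j'}$ contains at most $C\log T$ issued values, each with $n_v\le4^{j'}$. We use the first bound in (6) for these. Summing,
$$\sum_va_v(\theta)\le C\kappa^2\log^2T\,\big(1+\sigma(\theta)2^{j(\theta)}\big).\tag{7}$$

**Step 3: integration.** Fix $j$ with $4^j\le n$. By the Vitali covering lemma, there are disjoint balls witnessing $j$-heaviness whose fivefold dilations cover all $j$-heavy points. Their radii satisfy $\sum_l8^jr_l\le n$. Each dilation meets at most $12\cdot2^jr_l$ cells of depth $j$. So at most $12n/4^j$ cells of depth $j$ cover the $j$-heavy points. These cells can be divided into 24 sets of size at most $n/4^j$.

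On a cell that is not inner, $\sigma(\theta)2^j\le2$ by (3). On an inner cell, $\sigma(\theta)2^j\le C4^j|J|$ by (4). Summing over $j$ gives
$$\int\sigma(\theta)2^{j(\theta)}\,d\nu(\theta)\le4+C\log T\cdot\mathcal R_c(n).$$
Integrating (7) proves the theorem. ∎

### A.4 Proof of Lemma 3

Set $M=4\ell+1$, $A=2^{11}\ell^3$ and $G=40A$. Note that $1+\log_2K\le\ell$. If $K\le16G$, take $k=1$ and $\mathcal Z_1=[0,1]$. Assume from now on that $K>16G$.

**Step 1: regular indices.** The ladder may be very unevenly spaced, so we first discard points that are close to large gaps. Call an index $i\in[K/4,3K/4]$ *regular* if, for all integers $h\ge1$ and $i'\in[K]$,
$$|i'-i|\ge Ah\quad\Longrightarrow\quad|x_{i'}-x_i|\ge M(x_{i+h}-x_{i-h}).\tag{8}$$
We show that at least $K/4$ indices are regular.

For a power of two $h\le2K/A$, call $i\in[K/4,3K/4]$ *right-bad at scale $h$* if $i+Ah/2\le K$ and
$$x_{i+Ah/2}-x_i<M(x_{i+h}-x_{i-h}).$$
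Define left-bad symmetrically. Rounding $h$ up to a power of two shows that an index violating (8) is bad on some side at some scale.

Fix $h$ and divide $[K]$ into at most $8K/(Ah)$ runs of at most $Ah/4$ consecutive indices. Let $i_1<\dots<i_p$ be right-bad indices in one run and one residue class modulo $2h$. Put
$$z=x_{i_1+Ah/2},\qquad a_u=z-x_{i_u-h},\qquad a'_u=z-x_{i_u+h}.$$
Badness gives $a'_u\le x_{i_u+Ah/2}-x_{i_u}<M(a_u-a'_u)$, so $a_u>(1+1/M)a'_u$. Also $a'_u\ge a_{u+1}$, $a_1\le1$ and $a'_p\ge w$. Hence $(1+1/M)^p\le1/w$, which gives $p\le M\ell$.

Summing over runs, residues, both sides and at most $\ell$ scales, the number of bad indices is at most $32M\ell^2K/A\le K/8$. At least $K/4$ regular indices remain.

**Step 2: the order of the means.** Keep every $G$-th regular index, and then keep $k$ of these, where $k\ge K/(8G)$ is a power of two. Assign them to blocks in bit-reversal order, a device familiar from lower bounds for search trees (Wilber, 1989). That is, number the blocks and the sorted indices from 0, and give block $b$ the index whose number has the $\log_2k$ binary digits of $b$ reversed. Call this index $i_b$, and set $\mu_b=x_{i_b}$.

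A *window* is a dyadic interval $S$ of blocks, and $|S|$ is its number of blocks. Bit reversal gives
$$|i_b-i_{b'}|\ge Gk/|S|\qquad\text{for distinct }b,b'\in S.\tag{9}$$
For $r\ge1$, let $S(b,r)$ be the largest window containing $b$ with $Gk/|S|\ge r$, or $\{b\}$ if there is none. In all cases,
$$|S(b,r)|\ge k/r.\tag{10}$$

Put $x_0=0$. Divide the possible forecasts into *classes* $[x_e,x_{e+1})$ for $0\le e<K$, and $[x_K,1]$ for $e=K$. Let $\mathcal Z_b$ be the union of the classes with $|e-i_b|\le4$. These zones are disjoint.

**Step 3: what one window detects.** Let $n_e(b)$ be the expected number of rounds of block $b$ whose forecast is in class $e$. Let $Q_e(S)$ be the expected contribution of the values in class $e$ to $\mathrm{SR}_c(S)$. Define
$$U_e=\sum_S\frac{|S|}{k}\,Q_e(S).$$
There are at most $\ell$ window sizes, so
$$\sum_eU_e\le\ell V.\tag{11}$$

For either sign, and any integer $h\ge4$ with $e\pm h\in[K]$, we claim that
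$$\pm\sum_{b\in S}n_e(b)\,(\mu_b-x_{e\pm h})\le\frac{2}{\rho h}\,Q_e(S).\tag{12}$$
Let $q=x_{e\pm h}$ and let $v$ be in class $e$. At least $h-2\ge h/2$ of the intervals $J_i$ lie strictly between $v$ and $q$, so $\pm(g(q)-g(v))\ge\rho h/2$. The regret of $v$ on $S$ is nonnegative. By (1), it is therefore at least
$$\frac{\rho h}{2}\Big[\pm\sum_{t:\,p_t=v}(y_t-q)\Big]_+,$$
where the sum runs over the rounds of $S$. Drop the positive part, sum over $v$ and take expectations. Since $y_t$ is independent of $p_t$, this gives (12).

**Step 4: far blocks.** Fix a class $e$ and put $h_b=|i_b-e|$. Let $b_*$ minimize $h_b$, and write $i_*=i_{b_*}$ and $h_*=h_{b_*}$. Set $\tau=4A(h_*+4)$, and call $b$ *far* if $h_b\ge\tau$. We show that
$$X_e:=\sum_{b\text{ far}}n_e(b)\,|\mu_b-x_e|\le256A\,U_e/\rho.\tag{13}$$

For far $b$, let $S_b=S(b,4h_b)$. Suppose $b'\in S_b\setminus\{b\}$. By (9),
$$h_{b'}\ge\frac{Gk}{|S_b|}-h_b\ge\frac34\cdot\frac{Gk}{|S_b|}\ge h_b.$$
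So $b'$ is far and $4h_{b'}>Gk/|S_b|$, which gives $S_{b'}\subsetneq S_b$. Moreover $b\notin S_{b'}$, since otherwise the same argument would give the reverse strict inclusion.

The windows $S_b$ are therefore distinct and form a forest under inclusion. The children of $S_b$ in this forest partition $S_b\setminus\{b\}$. Define
$$\beta(S)=\sum_{b\in S}n_e(b)(\mu_b-x_e).$$
Then $n_e(b)(\mu_b-x_e)$ equals $\beta(S_b)$ minus the sum of $\beta$ over the children of $S_b$. Each window has at most one parent, so
$$X_e\le2\sum_{b\text{ far}}|\beta(S_b)|.\tag{14}$$

Fix a far block $b$ and let $h=\lfloor h_b/(4A)\rfloor\ge h_*+4$. The indices $e$ and $e\pm h$ lie in $[i_*-2h,\,i_*+2h]$, which is contained in $[1,K]$. Put $\Delta=x_{i_*+2h}-x_{i_*-2h}$.

Every $b'\in S_b$ has $|i_{b'}-i_*|\ge h_b-h_*\ge2Ah$. Regularity of $i_*$ then gives
$$|\mu_{b'}-x_e|\ge(M-1)\Delta=4\ell\Delta.$$
By (10), we also have $1/h\le8A/h_b\le32A|S_b|/k$. Apply (12) with the sign of $\beta(S_b)$:
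$$|\beta(S_b)|\le\frac{2Q_e(S_b)}{\rho h}+\Delta\sum_{b'\in S_b}n_e(b')\le\frac{64A}{\rho}\,\frac{|S_b|}{k}\,Q_e(S_b)+\frac1{4\ell}\sum_{b'\in S_b}n_e(b')\,|\mu_{b'}-x_e|.$$
Each block belongs to at most $\ell$ windows. Substituting into (14) gives $X_e\le128AU_e/\rho+X_e/2$, which proves (13).

**Step 5: near blocks.** Call $b$ *near* if $5\le h_b<\tau$, and for such $b$ let $S'_b=S(b,A\tau)$. By (9), every other block $b'\in S'_b$ has $|i_{b'}-i_b|\ge A\tau$, and so is far. The windows $S'_b$ have equal size and each contains exactly one near block, so they are disjoint.

Let $q$ be the ladder point next to $\mu_b$ on the side of $x_e$. For $b'\in S'_b\setminus\{b\}$, regularity of $i_b$ at scale $h_b$ gives $|q-x_e|\le|\mu_{b'}-x_e|$. Hence $|\mu_{b'}-q|\le2|\mu_{b'}-x_e|$. Apply (12) with $h=h_b-1$ in the direction of $i_b$, and use $|\mu_b-q|\ge w$:
$$w\,n_e(b)\le\frac{2Q_e(S'_b)}{\rho(h_b-1)}+2\sum_{b'\in S'_b\setminus\{b\}}n_e(b')\,|\mu_{b'}-x_e|.$$
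Since $\tau\le4A(h_b+4)\le9A(h_b-1)$, inequality (10) gives $1/(h_b-1)\le9A^2|S'_b|/k$. Summing over near blocks,
$$w\sum_{b\text{ near}}n_e(b)\le18A^2U_e/\rho+2X_e.\tag{15}$$

**Step 6: conclusion.** Class $e$ lies outside $\mathcal Z_b$ exactly when $b$ is near or far for $e$. Far blocks have $|\mu_b-x_e|\ge w$. By (15),
$$w\,\mathsf{Out}\le\sum_e\big(18A^2U_e/\rho+3X_e\big).$$

If class $e$ lies in $\mathcal Z_b$, then $h_*\le4$ and $\tau\le32A\le G-4$. So every $b'\ne b$ is far for $e$. Regularity of $i_b$ at scale 4 gives $|\mu_{b'}-\mu_b|\le2|\mu_{b'}-x_e|$. Hence $\mathsf{Dist}\le2\sum_eX_e$.

By (11) and (13), $w\,\mathsf{Out}+\mathsf{Dist}\le CA^2\ell V/\rho\le C\ell^7V/\rho$. ∎

### A.5 Proof of Lemma 4

Let $\xi_t=y_t-\mu_{b(t)}$ and $N_b^\pm=\sum_t\xi_t\mathbf 1\{p_t\in\mathcal Z_b^\pm\}$. These sums have mean zero, so their positive and negative parts have equal expectations. Replacing $y_t-\mu_b$ by $\xi_t$ in $\Gamma$ changes it by at most $\mathsf{Dist}$. Thus
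$$\Gamma\ge\frac12\sum_b\mathbb E\,|N_b^-+N_b^+|-\mathsf{Dist}.$$

Let $N_b$ be the sum of $\xi_t$ over block $b$. Its variance $a$ satisfies $a\ge Ls^2\ge1$, and $\mathbb EN_b^4\le3a^2+a\le4a^2$. Hölder's inequality gives $\mathbb E|N_b|\ge\sqrt a/2\ge s\sqrt L/2$.

The difference $N_b^-+N_b^+-N_b$ is a sum of martingale differences. Its second moment is at most $64s^2o_b$, where $o_b$ is the expected number of rounds in which exactly one of $p_t\in\mathcal Z_b$ and $b(t)=b$ holds. We have $\sum_bo_b\le2\,\mathsf{Out}$. By Cauchy–Schwarz and (2),
$$\Gamma\ge\tfrac14ks\sqrt L-4s\sqrt{2k\,\mathsf{Out}}-\mathsf{Dist}\ge\tfrac18ks\sqrt L.\qquad∎$$

### A.6 Proof of Theorem 2

**Choosing a ladder.** Assume $\mathcal R_c(n)>0$, and take $j$ and $\mathcal J$ attaining it. Each cell of $\mathcal J$ is at $d$-distance $h2^{-j}$ from $\{0,1\}$ for some integer $h\ge1$. Classify the cells by the power of two $H$ with $h\in[H,2H)$, and by the parity of their position. Cells in one class are disjoint.

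Put $w=H4^{-j}\ge1/n$ and $s=H2^{-j-1}$. By (3), every cell $J$ in the class satisfies
$$2w\le|J|\le16w,\qquad\text{and}\qquad s^2\le\mu(1-\mu)\le64s^2,\quad\min(\mu,1-\mu)\ge Hw\quad\text{for all }\mu\in J.$$

One of the $O(\log n)$ classes carries at least $\mathcal R_c(n)/(C\log n)$ of the sum in Definition 3. Sort its masses as $\rho_1\ge\rho_2\ge\cdots$. Since $\sum_i\rho_i\le(1+\log n)\max_ii\rho_i$, there are $K\le n/4^j$ cells in the class, each of mass at least $\rho=\rho_K$, with
$$HK\rho\ge\frac{\mathcal R_c(n)}{C\log^2n}.\tag{16}$$
Their left endpoints form a $(w,\rho)$-ladder.

We have $K\rho\le2$. If $H<2^{11}$, then (16) gives $\mathcal R_c(n)\le C\log^2n$ and there is nothing to prove. So assume $H\ge2^{11}$, which forces $j>10$.

**The experiment.** Run the experiment of Lemma 3 with $L=4^{j-10}$. It uses $kL\le n$ rounds, and any remaining means are arbitrary. Note that
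$$s\sqrt L=2^{-11}H\ge1,\qquad wL=2^{-20}H.$$
Let $V=\max_I\mathbb E\,\mathrm{SR}_c(I)$.

If (2) fails, then $w\,\mathsf{Out}+\mathsf{Dist}\ge kH/C$. Lemma 3 gives $V\ge\rho kH/(C\ell^7)$.

Suppose instead that (2) holds. Let $q_b^\pm=\mu_b\pm17w$. These points lie in $[0,1]$ and strictly enclose the ladder cell of $\mu_b$, so $g(q_b^+)-g(q_b^-)\ge\rho$. Let
$$\mathcal Z_b^-=\{v\in\mathcal Z_b:\ g(q_b^+)-g(v)\ge\rho/2\},\qquad\mathcal Z_b^+=\mathcal Z_b\setminus\mathcal Z_b^-.$$
Every $v\in\mathcal Z_b^+$ has $g(v)-g(q_b^-)\ge\rho/2$. Compare each value in $\mathcal Z_b^-$ with $q_b^+$, and each value in $\mathcal Z_b^+$ with $q_b^-$. By (1) and subadditivity of the positive part,
$$\mathrm{SR}_c([kL])\ge\frac\rho2\sum_b\bigg(\Big[\sum_{t:\,p_t\in\mathcal Z_b^-}(y_t-q_b^+)\Big]_++\Big[\sum_{t:\,p_t\in\mathcal Z_b^+}(q_b^--y_t)\Big]_+\bigg).$$
Taking expectations and applying Lemma 4,
$$V\ge\frac\rho2\,(\Gamma-17wkL)\ge\frac{\rho kH}{2}\big(2^{-14}-17\cdot2^{-20}\big)\ge\frac{\rho kH}{C}.$$

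In both cases $V\ge\rho KH/(C\ell^{10})$. Since $\ell\le C\log n$, inequality (16) finishes the proof. ∎

### A.7 Proof of Theorem 3

Let $V'=\max(V,T^{1/3})$. Theorem 2 for squared error gives $V'\le C(1+V)\log^{12}T$. For a small universal constant $\varepsilon>0$, set
$$K=\Big\lceil\frac{\varepsilon T}{V'^2\log^{17}T}\Big\rceil,\qquad w=\rho=\frac1{2K}.$$
The points $x_i=\frac14+iw$, with intervals $J_i=[x_i-w/2,\,x_i]$, form a $(w,\rho)$-ladder for squared error. Run the experiment of Lemma 3 with $L=\lfloor T/k\rfloor$, and take $s=1/4$. Since $k\le K\le T^{1/3}$, the block length tends to infinity with $T$.

We check (2). If $K=1$, both quantities vanish. Otherwise $K\le2\varepsilon T/(V'^2\log^{17}T)$, and Lemma 3 gives
$$\mathsf{Out}\le C\ell^7V'K^2\le\frac{C\varepsilon^2T^2}{V'^3}\le C\varepsilon^2T,\qquad\frac{\mathsf{Dist}}{k\sqrt L}\le\frac{C\ell^7V'K}{\sqrt{kT}}\le C\ell^{17/2}V'\sqrt{K/T}\le C\sqrt\varepsilon.$$
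So (2) holds once $\varepsilon$ is small enough.

Split each zone at its mean, with $\mathcal Z_b^-=\mathcal Z_b\cap[0,\mu_b]$. On $\mathcal Z_b^-$ we have $y_t-p_t\ge y_t-\mu_b$. On $\mathcal Z_b^+$ we have $p_t-y_t\ge\mu_b-y_t$. Lemma 4 therefore gives
$$\mathbb E\,\mathrm{Cal}_1([kL])\ge\Gamma\ge k\sqrt L/32.$$
Fewer than $k$ rounds remain, and each changes $\mathrm{Cal}_1$ by at most 1. For large $T$, it follows that
$$\mathbb E\,\mathrm{Cal}_1([T])\ge\frac{\sqrt{kT}}{C}\ge\frac{T}{CV'\log^{10}T}\ge\frac{T}{C(1+V)\log^{22}T}.\qquad∎$$
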